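# Fairness Auditing of General Model Classes: Rademacher Complexity Forces Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

A company that has passed a fairness audit can switch to any model in its class that agrees with the certified one on the audited samples. Godinot et al. observed experimentally that the room for this manipulation grows with the Rademacher complexity $\rho$ of the class, and left the general connection open. We prove it for every class and every auditor.

Suppose the sensitive attribute is uniformly random and a fraction $\beta$ of the data is audited. The company can then certify a fair model and deploy one whose demographic parity violation is $\rho-O(\sqrt{\beta\log(1/\beta)})$, while no model in the class exceeds $\rho+o(1)$. We also find the exact budget below which no class of complexity $\rho$ admits a manipulation-proof audit. It solves $H_2(\beta)+H_2(\frac{1-\rho}{2})=1$, where $H_2$ is the binary entropy. For random sampling, the exact budget is $\beta=1-H_2(\frac{1-\rho}{2})$. Finally, we prove a Rademacher lower bound for arbitrary populations and group sizes.

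## 1 Introduction

Regulators of automated decisions rely on audits that inspect a model at a limited number of samples. A company can later replace the model by any other member of its declared class that gives the same answers there. An audit is *manipulation-proof* if all these replacements have nearly the same fairness [1].

Whether this is achievable depends on the class. Godinot et al. [2] analyzed the class of all classifiers, dictionary models, and classes with an interpolation property. For practical classes they found a strong experimental connection between manipulability and Rademacher complexity. No theorem of this kind was available for general classes, which leaves the following question.

> *Does large Rademacher complexity alone force manipulability, and how large must the audit budget be before it stops doing so?*

The obstacle is that Rademacher complexity describes the class before the audit. The auditor chooses its samples with knowledge of the class and the sensitive groups, so the classifiers that survive may be very atypical.

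Our starting point is the min-max game of Verma, Manisha and Gujar [3]. Their auditor knows the certified model and is limited only in the number of predictions it can freeze. Their company aligns all other predictions with the sensitive attribute, which is possible because its class is unrestricted. We carry this game to arbitrary classes. It reduces an audit to a set of frozen predictions, and such sets can be counted. We show that there are too few of them to prevent the alignment.

For a uniformly random attribute, Theorem 1 identifies manipulability with Rademacher complexity up to an explicit loss. Theorems 2 and 3 give the exact critical budgets for optimal and random audits. Theorem 4 treats arbitrary populations. It implies that a fixed class is auditable with a sublinear budget if and only if its Rademacher complexity tends to zero.

**Related Work.** Yan and Zhang [1] introduced manipulation-proof auditing. They characterized its deterministic query cost by a recursion that is hard to approximate, and proved a VC-dimension lower bound on a specially chosen distribution. The closest results to ours are the class-specific bounds in [2, 3]. Ajarra and Basu [4, 5] give distribution-free bounds for other auditing tasks and query types. Private priors [6] and hidden audit sets [7] limit manipulation by changing the protocol.

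Several of our techniques come from elsewhere. Counting labeled subsamples is the sample compression argument of Littlestone and Warmuth [8]. Lemma 3 adapts the algebraic bound on teaching sets of Samei et al. [9]. Lemma 1 uses the known method of bounding distances by polynomials in the Laplacian [10]. It is related to the constant-distance theorem of [11] and to a Gaussian inequality for even functions [12]. The branching argument in Theorem 2 comes from tree coding [13], and the construction in Theorem 3 is the classical random linear code. Symmetrization and contraction are standard [14].

## 2 Preliminaries

### 2.1 Classification Setup

The dataset is $D=\{(x_i,a_i)\}_{i=1}^n$, with features $x_i$ and sensitive attributes $a_i\in\{0,1\}$. The two groups have sizes $s_0,s_1$. The company's class $\mathcal H$ is a nonempty set of classifiers with values in $\{-1,1\}$.

**Demographic Parity.** Let $w_i=1/s_0$ if $a_i=0$ and $w_i=-1/s_1$ otherwise. The difference between the groups' acceptance rates, and the demographic parity violation, are

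$$\mu(h)=\frac12\sum_i w_i\,h(x_i),\qquad \Delta(h)=|\mu(h)|.$$

**Capacity.** The capacity of $\mathcal H$ is its empirical Rademacher complexity

$$\rho=\mathbb E_\tau\max_{h\in\mathcal H}\frac1n\sum_i\tau_i\,h(x_i)\in[0,1],$$

where $\tau$ is uniform on $\{-1,1\}^n$.

### 2.2 Auditing Setup

An audit set is a set $S\subseteq[n]$ of size at most $B$. After certifying $h^\star$, the company may deploy any member of the *version space*

$$\mathcal H_{S,h^\star}=\{h\in\mathcal H:\ h(x_i)=h^\star(x_i)\text{ for all }i\in S\}.$$

The *diameter* of a version space $V$ is $\operatorname{diam}V=\max_V\mu-\min_V\mu$.

**Entropy notation.** Let $H_2$ be the binary entropy in bits, and put

$$I(t)=1-H_2\Big(\frac{1-t}{2}\Big),\qquad 0\le t\le1.$$

The function $I$ increases from $0$ to $1$. Let $J$ be its inverse, with $J(b)=1$ for $b>1$. As $b\to0$, we have $J(b)\sim\sqrt{2b\ln2}$.

## 3 Formulation for General Classes

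Following [3], the auditor sees $h^\star$ and all of $D$ before it chooses $S$. The worst-case deviation is

$$\mathrm{WCD}_B(h^\star)=\min_{|S|\le B}\ \max_{h\in\mathcal H_{S,h^\star}}\big(\Delta(h)-\Delta(h^\star)\big).$$

We also let the company choose which model to certify, and define

$$W_B=\max_{h^\star\in\mathcal H}\mathrm{WCD}_B(h^\star),\qquad M_B=\max_{h^\star\in\mathcal H}\ \min_{|S|\le B}\ \operatorname{diam}\mathcal H_{S,h^\star}.$$

The *manipulability* $M_B$ uses the diameter criterion of [1, 2], and $0\le W_B\le M_B$. Lower bounds on these quantities apply to every auditor with budget $B$, including adaptive black-box auditors and the $\alpha$-tolerant auditors of [3].

Some restriction on the sensitive attribute is necessary. For a fixed balanced attribute, the class of all exactly fair classifiers has capacity $1-o(1)$ and manipulability zero. We therefore fix the class before the data are drawn, in one of two models.

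- **Uniform Attribute.** The features are arbitrary and fixed, and the $a_i$ are independent fair bits. We ignore the exponentially unlikely event that a group is empty.
- **Arbitrary Populations.** The attributes are fixed, with $s_0,s_1\ge1$. The features $x_i\sim P_{a_i}$ are independent, where $P_0,P_1$ are arbitrary. Here $\mathcal H$ is countable, to avoid measurability questions.

In the first model, $B=\lfloor\beta n\rfloor$ with $\beta$ fixed and $n\to\infty$. The class and the features may depend on $n$. "With high probability" means with probability tending to one.

## 4 Quantifying Manipulation by Capacity

Sections 4.1–4.3 use the uniform attribute model. Appendix A contains the full proofs.

### 4.1 Budgeted Audits

**Manipulation Strategy.** The company draws a *decoy* attribute $\tau$, independent of the real one, and certifies the classifier most correlated with $\tau$. Independence makes this classifier nearly fair. After the audit, the company deploys the least fair classifier that remains available.

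**Theorem 1 (Capacity Forces Manipulation).** *Fix $\beta\in(0,\frac12]$ and let $\lambda=J(H_2(\beta)+\beta)$. For every class, with high probability, there is $h^\star\in\mathcal H$ with $\Delta(h^\star)=o(1)$ and*

$$\rho-\lambda-o(1)\ \le\ \mathrm{WCD}_B(h^\star)\ \le\ W_B\ \le\ \rho+o(1).$$

*With high probability, we also have*

$$2(\rho-\lambda)-o(1)\ \le\ M_B\ \le\ 2\rho+o(1).$$

**Interpretation.** As $\beta\to0$, the loss is $\lambda\sim\sqrt{2\beta\ln(1/\beta)}$. Hence $W_B\approx\rho$ and $M_B\approx2\rho$ whenever $\beta\ln(1/\beta)\ll\rho^2$. These are the values with no audit at all.

**Proof sketch.** Fix a version space. The decoys that it fits well are far, in Hamming distance, from the attributes for which all its members are nearly fair. The second set is closed under negation. An isoperimetric inequality that uses this symmetry bounds the product of the two probabilities. A union bound over version spaces completes the argument.

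The loss in the bound on $M_B$ has the right leading constant. Its order is right even for non-adaptive black-box auditors.

**Proposition 1 (Tightness).**

*(a) Fix $r\in(0,1)$. For all small $\beta$, there are classes with $\rho\ge r-o(1)$ such that, with high probability,*

$$M_B\le2r-(2-\epsilon_\beta)\sqrt{2\beta\ln(1/\beta)}+o(1),$$

*where $\epsilon_\beta\to0$ as $\beta\to0$.*

*(b) Fix $\varepsilon>0$. For all small $r>0$ and large $n$, there are classes with $\rho\ge r$ and an audit set of size $O_\varepsilon(nr^2/\ln(1/r))$, depending only on the attributes, whose version spaces all have diameter at most $\varepsilon r$ with high probability.*

### 4.2 The Critical Budget

**Theorem 2 (Exact Threshold for Optimal Audits).** *Fix $\beta\in(0,\frac12]$.*

*(a) For every class, with high probability, $M_B\ge\rho-J(H_2(\beta))-o(1)$.*

*(b) For every $0<t<J(H_2(\beta))$, there are classes with $\rho\ge t-o(1)$ and $M_B=0$ for every attribute.*

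**Interpretation.** For $r\in(0,1)$, let $\beta^*(r)<\frac12$ solve

$$H_2(\beta)+H_2\Big(\frac{1-r}{2}\Big)=1.$$

Below this budget, every class of capacity at least $r$ has manipulability bounded away from zero. Above it, some such class can be audited perfectly.

**Proof sketch.** A successful audit of the most biased classifier certifies that every consistent classifier is strongly correlated with the attribute. If such certificates existed for most attributes, we could extract about $2^{nI(\rho)}$ linearly independent polynomials of degree at most $B$. The dimension available is at most $2^{nH_2(\beta)}$. For the converse, we build a tree code in which the positions of the audited samples identify the classifier.

### 4.3 Random Audits

A *random audit* selects $\lfloor\beta s_j\rfloor$ samples uniformly from each group $j$, as in [2].

**Theorem 3 (Exact Threshold for Random Audits).** *Fix $\beta\in(0,1)$ and let $S$ be a random audit.*

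*(a) For every class, with high probability, the decoy classifier $h^\star$ has $\Delta(h^\star)=o(1)$, and some $h\in\mathcal H_{S,h^\star}$ has $\Delta(h)\ge\rho-J(\beta)-o(1)$.*

*(b) For every $0<t<J(\beta)$, there are classes with $\rho\ge t-o(1)$ for which, with high probability, every $\mathcal H_{S,h^\star}$ is a singleton.*

**Interpretation.** The critical budget is now $\beta=I(\rho)$. In both theorems the audit must supply $nI(\rho)$ bits. A random audit obtains $\beta n$ bits from its labels, while an informed auditor can supply $nH_2(\beta)$ bits through its choice of samples.

**Proof sketch.** A fixed audit set has at most $2^B$ version spaces, which improves the union bound of Theorem 1. Random linear codes give the converse.

### 4.4 Practical Variant: Arbitrary Populations

We now allow unequal groups and any dependence between features and attribute. Define

$$\mathcal R_{s_0,s_1}=\frac12\,\mathbb E\max_{h\in\mathcal H}\sum_i\tau_iw_i\,h(x_i).$$

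This equals $\mathbb E\rho$ when $s_0=s_1$. By contraction, it is always at least $\frac12\mathbb E\rho$.

**Theorem 4 (Lower Bound for Arbitrary Populations).** *There is an absolute constant $C$ with the following property. Let $1\le B\le n$ and $\delta\in(0,1)$, and put*

$$\Lambda=\sqrt{\Big(\frac1{s_0}+\frac1{s_1}\Big)\Big(B\ln\frac{2en}{B}+\ln\frac1\delta\Big)}.$$

*For all $\mathcal H,P_0,P_1$, with probability at least $1-\delta$,*

$$M_B\ge\mathcal R_{s_0,s_1}-C\Lambda\qquad\text{and}\qquad W_B\ge\tfrac12\mathcal R_{s_0,s_1}-C\Lambda.$$

**Corollary 1 (Dichotomy).** *Fix $\mathcal H,P_0,P_1$, and let $s_0=s_1=n/2\to\infty$. If $\mathbb E\rho\to0$, then random sampling with any budget $B\to\infty$ makes the largest diameter tend to zero in probability. Otherwise there is $c>0$ such that $W_{\lfloor cn\rfloor}\ge c$ with high probability.*

**Interpretation.** For a fixed class, either every growing random audit succeeds, or every auditor needs a constant fraction of the data.

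**Proof sketch.** The decoy is now a second dataset. On every version space, the largest violation is nearly the same for the two datasets. The company certifies a classifier that is much less fair on the decoy than on the real data.

## 5 Illustrating the Thresholds

The table evaluates our formulas, with budgets given as percentages of the dataset.

| Capacity $\rho$ | A fair model is manipulable below (Theorem 1) | Critical budget, optimal audit (Theorem 2) | Critical budget, random audit (Theorem 3) |
|---|---|---|---|
| $0.2$ | 0.264 | 0.295 | 2.90 |
| $0.5$ | 2.42 | 2.89 | 18.9 |
| $0.9$ | 13.7 | 19.6 | 71.4 |
| $\to1$ | 22.7 | 50 | 100 |

**Small Capacity.** As $\rho\to0$, the first two budget fractions are both asymptotic to $\rho^2/(4\ln(1/\rho))$. The third is asymptotic to $\rho^2/(2\ln2)$, so it is larger by a logarithmic factor.

**Large Capacity.** For even $n$, consider all classifiers that accept exactly half of the samples. This class has capacity $1-o(1)$. Querying the smaller group determines $\mu$ exactly, with at most $n/2$ black-box queries. By Theorem 3, a random audit with $\beta=\frac12$ permits a deviation of at least $1-J(\frac12)-o(1)\approx0.22$. Random sampling is optimal for the class of all classifiers [2], but capacity close to one does not suffice for that conclusion.

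## 6 Discussion and Conclusion

Rademacher complexity alone forces manipulability, and Theorem 2 gives the exact budget at which this implication ends. The quantity can be estimated by fitting random labels. An imperfect optimizer only underestimates it, so the resulting lower bounds remain valid.

Three qualifications apply. First, the company chooses $h^\star$. No capacity bound can hold for every $h^\star$, since one classifier may be the only member of its class to accept some sample. Second, the exact constants are for a uniform attribute, and we do not claim that those of Theorem 4 are optimal. Third, Theorem 2 concerns the diameter criterion of [1, 2]. If the certified model must itself be fair, our results place the critical budget between the first two budget columns of the table. These agree to first order at small capacity, and the exact value remains open.

## A Omitted Proofs

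We use McDiarmid's inequality [15]. If $F$ is a function of independent variables and changing the $i$th changes $F$ by at most $c_i$, then each tail of $F-\mathbb EF$ beyond $u$ has probability at most $\exp(-2u^2/\sum_ic_i^2)$.

In A.1–A.4, we identify a classifier with its prediction vector in $\{-1,1\}^n$. Our constructions use $n$ distinct feature vectors. Put $\sigma_i=1-2a_i$, so that $\sigma$ is uniform, and write $\langle u,v\rangle=\frac1n\sum_iu_iv_i$. Let $f(\tau)=\max_{h\in\mathcal H}\langle\tau,h\rangle$, and let $h_\tau$ be a maximizer. We need three standard facts.

**(F1)** Comparing coefficients gives $|\mu(h)-\langle\sigma,h\rangle|\le|s_0-s_1|/n$ for every $h$. This is $o(1)$ with high probability, so we may work with $\langle\sigma,h\rangle$ in place of $\mu(h)$.

**(F2)** McDiarmid's inequality gives $\Pr(|f(\tau)-\rho|>\eta)\le2e^{-n\eta^2/2}$. In particular, if $f(\tau)\ge t-o(1)$ with probability bounded away from zero, then $\rho\ge t-o(1)$.

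**(F3)** For $\gamma\le\frac12$, we have $\sum_{i\le\gamma n}\binom ni\le2^{nH_2(\gamma)}$. Hence $\Pr(\langle\sigma,h\rangle\ge t)\le2^{-nI(t)}$ for fixed $h$ and $t\in[0,1]$. For fixed $\gamma$ and $t$, both bounds are tight up to a factor $2^{o(n)}$.

### A.1 Proof of Theorem 1

We first prove the isoperimetric inequality, then apply it to one version space, and finally to all of them.

**Lemma 1 (Separation from a Symmetric Set).** *Let $m=\lfloor n/2\rfloor$ and let $0\le d<m$ be an integer. Suppose $A,A'\subseteq\{-1,1\}^n$ are at Hamming distance greater than $d$, and $A=-A$. Then, under the uniform measure,*

$$\Pr(A)\Pr(A')\le m(2m+1)\,2^{-2mI(d/m)}.$$

*Proof.* Define $(Lg)(z)=\frac14\sum_i\big(g(z)-g(z^{(i)})\big)$, where $z^{(i)}$ is $z$ with coordinate $i$ flipped. The character $\prod_{i\in T}z_i$ is an eigenfunction of $L$ with eigenvalue $|T|/2$.

If $q$ is a polynomial of degree at most $d$, then $q(L)1_A$ is supported within distance $d$ of $A$. It is therefore orthogonal to $1_{A'}$. Since $A=-A$, the Fourier coefficients of $1_A$ vanish for odd $|T|$. Thus

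$$0=q(0)\Pr(A)\Pr(A')+\sum_{T\ne\emptyset,\ |T|\text{ even}}q(|T|/2)\,\widehat{1_A}(T)\,\widehat{1_{A'}}(T).$$

If $q(0)\neq0$, Cauchy–Schwarz and Parseval give

$$\Pr(A)\Pr(A')\le\max_{k\in\{1,\dots,m\}}\frac{q(k)^2}{q(0)^2}.\tag{1}$$

Let $\partial$ be the forward difference operator, and put $g(x)=\binom xd\binom{x-m}{d}$. The discrete Chebyshev polynomial $p=d!\,\partial^dg$ has degree $d$ and satisfies [16, §2.8]

$$\sum_{x=0}^{m-1}p(x)^2=\frac{(m+d)!}{(2d+1)\,(m-d-1)!}.$$

Since $g$ vanishes at $0,\dots,d-1$, we have $|p(-1)|=d!\,|g(-1)|=(m+d)!/m!$. Taking $q(k)=p(k-1)$ in (1) gives

$$\Pr(A)\Pr(A')\le\frac{m\cdot m!^2}{(m+d)!\,(m-d)!}=m\binom{2m}{m-d}\Big/\binom{2m}{m}.$$

Now use (F3) and $\binom{2m}{m}\ge4^m/(2m+1)$. ∎

**Lemma 2 (One Version Space).** *Fix $t\in(0,1)$. Let $V\subseteq\{-1,1\}^n$ be nonempty, let $r\in\mathbb R$, and let $\sigma,\tau$ be independent and uniform. Each of the events*

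$$E_1(V)=\Big\{\max_V\langle\tau,h\rangle\ge r,\ \ \max_V|\langle\sigma,h\rangle|\le r-t\Big\},$$

$$E_2(V)=\Big\{\max_V\langle\sigma,h\rangle\ge r,\ \ \min_V\langle\sigma,h\rangle\ge2t-r\Big\}$$

*has probability at most $2^{-nI(t)+o(n)}$, uniformly in $V$ and $r$.*

*Proof.* The event $E_1(V)$ has the form $\{\tau\in A',\ \sigma\in A\}$ with $A=-A$. For $\tau\in A'$ and $\sigma\in A$, some $h\in V$ satisfies

$$t\le\langle\tau-\sigma,h\rangle\le2\operatorname{dist}(\tau,\sigma)/n.$$

Apply Lemma 1 with $d=\lceil tn/2\rceil-1$.

Next let $\sigma,\sigma'\in E_2(V)$, and choose $h\in V$ with $\langle\sigma,h\rangle\ge r$. Then

$$2t\le\langle\sigma+\sigma',h\rangle\le2\big(1-\operatorname{dist}(\sigma,\sigma')/n\big).$$

So $E_2(V)$ has Hamming diameter at most $(1-t)n$. Kleitman's theorem [17] states that a subset of the cube of diameter at most $2k<n$ has at most $\sum_{i\le k}\binom ni$ points. Take $k=\lceil(1-t)n/2\rceil$ and apply (F3). ∎

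*Proof of Theorem 1.* The upper bounds follow from (F2), applied to $f(\sigma)$ and $f(-\sigma)$. The classifier $h_\tau$ is independent of $\sigma$, so $\langle\sigma,h_\tau\rangle=o(1)$ with high probability.

Fix $\eta>0$, and put $r=\rho-\eta$ and $t=\lambda+\eta$. If $t\ge1$, then $\rho-\lambda\le\eta$, and the lower bounds hold trivially up to $2\eta$. Otherwise $I(t)>H_2(\beta)+\beta$.

Enlarging $S$ only helps the auditor, so assume $|S|=B$. There are at most $\binom nB2^B\le2^{n(H_2(\beta)+\beta)}$ such version spaces, and this collection does not depend on $\sigma$ or $\tau$. By Lemma 2, with high probability none of their events $E_1(V)$ or $E_2(V)$ occurs. By (F2), we may also assume $f(\tau)\ge r$ and $f(\sigma)\ge r$.

Every version space containing $h_\tau$ then contains some $h$ with $|\langle\sigma,h\rangle|>r-t$. Hence $\mathrm{WCD}_B(h_\tau)\ge r-t-o(1)$.

On every version space containing $h_\sigma$, the maximum of $\langle\sigma,\cdot\rangle$ is at least $r$ and the minimum is below $2t-r$. Hence $M_B\ge2(r-t)-o(1)$. Since $\eta$ was arbitrary, the theorem follows. ∎

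### A.2 Proof of Theorem 2

**Lemma 3 (Bias Is Rarely Certifiable).** *Let $t\in[0,1]$. Let $G$ be the set of $\sigma$ for which some version space with $|S|\le B$ consists entirely of classifiers with $\langle\sigma,h\rangle\ge t$. Then*

$$\Pr(G)\le2^{-nI(t)}\sum_{i\le B}\binom ni.$$

*Proof.* We build a sequence greedily. Given $h^1,\dots,h^{j-1}$, choose $\sigma^j\in G$ with $\langle\sigma^j,h^i\rangle<t$ for all $i<j$, and stop if there is none. Let $\mathcal H_{S_j,h^j}$ be a version space witnessing $\sigma^j\in G$. It contains no $h^i$ with $i<j$. Therefore the polynomial

$$p_j(z)=\prod_{\ell\in S_j}\frac{1+h^j_\ell z_\ell}{2}$$

satisfies $p_j(h^j)=1$ and $p_j(h^i)=0$ for $i<j$.

The $p_j$ are thus linearly independent multilinear polynomials of degree at most $B$. So the process stops after at most $\sum_{i\le B}\binom ni$ steps. At that point every $\sigma\in G$ has $\langle\sigma,h^i\rangle\ge t$ for some $i$. A union bound and (F3) finish the proof. ∎

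*Proof of Theorem 2(a).* Fix $\eta>0$ and let $t=J(H_2(\beta))+\eta$. As before, we may assume $t<1$. Lemma 3 gives $\Pr(G)\to0$. For $\sigma\notin G$, every version space containing $h_\sigma$ also contains some $h$ with $\langle\sigma,h\rangle<t$. By (F2), $M_B\ge\rho-t-o(1)$ with high probability. ∎

*Proof of Theorem 2(b).* Let $\pi_k$ be the probability that the average of $k$ uniform signs is at least $t$. Since $I(t)<H_2(\beta)$, we can fix a constant $k$ with

$$\binom k{\lfloor\beta k\rfloor}\,\pi_k>1.\tag{2}$$

Divide the samples into $L=\lfloor n/k\rfloor$ blocks of size $k$, and give leftover samples a fixed label.

*The class.* Take a rooted tree of depth $L$ in which the edges below each internal node are indexed by the $\lfloor\beta k\rfloor$-subsets of $[k]$. Give each internal node $v$ a mask $u_v\in\{-1,1\}^k$. Label the edge $e$ below $v$ by $u_v$ with the coordinates in $e$ flipped. Each root-to-leaf path defines a classifier, whose $j$th block is the label of the $j$th edge.

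*The audit.* If $h^\star$ has path $e_1,\dots,e_L$, audit the positions $e_j$ in block $j$ for every $j$. This uses at most $B$ samples. Suppose another path first differs at edge $j$, where it takes $e_j'$. The two paths use the same mask in that block. The sets $e_j$ and $e_j'$ are distinct and of equal size, so some position lies in $e_j\setminus e_j'$. The two classifiers disagree at this audited position. Hence $M_B=0$ for every choice of masks.

*The capacity.* Choose the masks independently and uniformly, and fix $\tau$. Call an edge good if its label has normalized correlation at least $t$ with the corresponding block of $\tau$. The numbers of good edges below different nodes are independent and identically distributed. Their mean exceeds one by (2).

A Galton–Watson process with mean above one survives with positive probability. So a root-to-leaf path of good edges exists with probability at least some $c>0$, independent of $n$ and $\tau$. By averaging, some choice of masks has $\Pr_\tau(f(\tau)\ge t-2k/n)\ge c$. Now apply (F2). ∎

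### A.3 Proof of Theorem 3

*Proof of (a).* Fix $\eta>0$, put $r=\rho-\eta$ and $t=J(\beta)+\eta$, and again assume $t<1$. Let $S'$ contain each sample independently with probability $\beta$. Consider the event that $|S'|\le\beta n$ and $E_1(V)$ holds for some version space $V$ of $S'$. By Lemma 2, its probability is at most

$$2^{\beta n-nI(t)+o(n)}=2^{-\Omega(n)}.$$

Given $\sigma$ and $\tau$, the random audit $S$ is distributed as $S'$ conditioned on containing exactly $\lfloor\beta s_j\rfloor$ samples from each group $j$. By Stirling's formula, this condition has probability $\Omega_\beta(1/n)$, uniformly in $\sigma$. So the corresponding event for $S$ is also exponentially unlikely. The claim for $h^\star=h_\tau$ now follows as in Theorem 1. ∎

*Proof of (b).* Choose $\kappa$ with $I(t)<\kappa<\beta$, and let $k=\lfloor\kappa n\rfloor$. For independent uniform $Q\in\mathbb F_2^{n\times k}$ and $b\in\mathbb F_2^n$, let

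$$\mathcal H=\{(-1)^{Qz+b}:z\in\mathbb F_2^k\}.$$

These $2^k$ vectors are uniform and pairwise independent. Chebyshev's inequality and (F3) give $\Pr(f(\tau)<t)\le2^{-k+nI(t)+o(n)}\to0$.

The rows of $Q$ indexed by $S$ have rank below $k$ with probability at most $2^{k-|S|}\to0$. When they have rank $k$, every version space is a singleton. Fix $(Q,b)$ for which the sum of the two conditional failure probabilities tends to zero, and apply (F2). ∎

### A.4 Proof of Proposition 1

*Proof of (a).* Put

$$\gamma=\frac1{\ln(1/\beta)},\qquad t=J\big(\gamma H_2(\beta/\gamma)\big),\qquad u=r+2\beta-(1-\gamma)t.$$

As $\beta\to0$, we have $t\sim\sqrt{2\beta\ln(1/\beta)}$. For small $\beta$, also $u>0$ and $r+2\beta<1-\gamma$.

Reserve $\lceil\gamma n\rceil$ samples as addresses, and let $n'$ be the number of other samples. Give each $B$-subset $e$ of the addresses an independent uniform center $c_e\in\{-1,1\}^{n'}$. The class consists of all classifiers that accept exactly one such set $e$ among the addresses and differ from $c_e$ on at most $un/2$ other samples.

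Auditing the set $e$ of $h^\star$ leaves only classifiers with the same $e$. Any two of them differ on at most $un$ samples. Hence $M_B\le2u+o(1)$, which is the stated bound.

There are $2^{nI(t)+o(n)}$ centers, exponentially more than $2^{n'I(t)}$. By (F3), with high probability some center contributes at least $(1-\gamma)t-o(1)$ to $\langle\tau,h\rangle$. Using the permitted flips on disagreements with $\tau$ raises this to at least

$$\min\{(1-\gamma)t+u,\ 1-\gamma\}-o(1)=r+2\beta-o(1).$$

With high probability, the addresses contribute at least $-2\beta-o(1)$ for every $e$. By averaging and (F2), some choice of centers has $\rho\ge r-o(1)$. ∎

*Proof of (b).* Fix an integer $K\ge25/\varepsilon$. Let $\Gamma=\{j/K:j\in\mathbb Z,\ |j|\le K^2\}$ and $c=\lceil\log_2|\Gamma|\rceil$. Put $\ell=\lfloor1/(16r^2)\rfloor$, and let $d$ be the largest integer with $c2^{cd}\le\sqrt\ell/K$. For small $r$, we have $d=\Theta_K(\ln(1/r))$.

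*The class.* A block consists of $d$ cells of $\ell$ samples each, together with $c$ probe samples for every $g\in\Gamma^d$. It has at most $\sqrt\ell/K$ probes, so its size lies between $d\ell$ and $2d\ell$. Divide the data into blocks, and give leftover samples a fixed label.

A classifier chooses a vector $z\in\{-1,1\}^d$ separately for each block, and labels cell $j$ by $z_j$. On the probes of $g$, it writes the $c$-bit name of the element of $\Gamma$ nearest to $\frac1d\sum_jg_jz_j$.

*The capacity.* Choose $z_j$ as the majority sign of $\tau$ on cell $j$. By Khintchine's inequality, each cell contributes at least $\sqrt{\ell/2}$ to $\mathbb E\sum_i\tau_ih_i$. The probes contribute zero in expectation. Hence $\rho\ge1/(2\sqrt{2\ell})-o(1)\ge r$ for large $n$.

*The audit.* In each block, let $v_j$ be the sum of $\sigma$ over cell $j$, divided by $\sqrt\ell$. Let $g_j$ be the element of $\Gamma$ nearest to $v_j$, and query the $c$ probes of $g$. The total budget is at most $cn/(d\ell)=O_\varepsilon(nr^2/\ln(1/r))$.

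Since $\mathbb Ev_j^2=1$, we have $\mathbb E|v_j-g_j|\le\frac1{2K}+\frac1K$. Two classifiers that agree on the queried probes satisfy $|\sum_jg_j(z_j-z_j')|\le d/K$. Their sums $\sum_i\sigma_ih_i$ over the block therefore differ by at most

$$\sqrt\ell\,\Big(\frac dK+2\sum_j|v_j-g_j|+\frac2K\Big),$$

whose expectation is at most $6d\sqrt\ell/K$. By the law of large numbers over blocks, with high probability all diameters are at most $6/(K\sqrt\ell)+o(1)\le\varepsilon r$. ∎

### A.5 Proof of Theorem 4 and Corollary 1

Write $\mathcal R=\mathcal R_{s_0,s_1}$ and $\nu=\sum_iw_i^2=1/s_0+1/s_1$. A subscript on $\mu$ or $\Delta$ indicates the dataset, and $C$ denotes absolute constants.

Call $\tilde D$ a *decoy* for $D$ if it has the same attributes, the pairs $(x_i,\tilde x_i)$ are independent over $i$, and $\tilde x_i\sim P_{a_i}$. We allow $\tilde x_i=x_i$.

**Lemma 4 (Transfer from a Decoy).** *Let $\phi$ be $\mu$ or $\Delta$, let $\tilde D$ be a decoy, and put $Y=\max_h\big(\phi_{\tilde D}(h)-\phi_D(h)\big)$. With probability at least $1-2\delta$, some $h^\star$ satisfies*

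$$\min_{|S|\le B}\ \max_{h\in\mathcal H_{S,h^\star}}\big(\phi_D(h)-\phi_D(h^\star)\big)\ge\mathbb EY-5\Lambda.$$

*Proof.* Fix a set $S$ of size $B$ and labels $y\in\{-1,1\}^S$. Condition on the pairs indexed by $S$. This fixes $V=\{h\in\mathcal H:h(x_i)=y_i\text{ for all }i\in S\}$. If $V$ is nonempty, put

$$Z=\max_V\phi_{\tilde D}-\max_V\phi_D.$$

Outside $S$, the two datasets have the same law. Replacing $\tilde x_i$ by $x_i$ for all $i\in S$ changes $\phi_{\tilde D}$ by at most $\sum_{i\in S}|w_i|\le\sqrt{B\nu}\le\Lambda$. So the conditional mean of $Z$ is at most $\Lambda$.

Changing a pair outside $S$ changes $Z$ by at most $2|w_i|$. McDiarmid's inequality gives

$$\Pr(Z>3\Lambda)\le e^{-2\Lambda^2/\nu}\le\delta\,(2en/B)^{-B}.$$

There are at most $(2en/B)^B$ choices of $(S,y)$. Thus, with probability at least $1-\delta$, every $S$ and $h^\star$ satisfy

$$\max_{h\in\mathcal H_{S,h^\star}}\phi_D(h)\ge\phi_{\tilde D}(h^\star)-3\Lambda.$$

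McDiarmid's inequality also gives $Y\ge\mathbb EY-2\Lambda$ with probability at least $1-\delta$. Choose $h^\star$ attaining $Y$. ∎

*Proof of Theorem 4.* Let $D'$ be an independent copy of $D$. Exchanging $x_i$ and $x_i'$ at random, and then applying Jensen's inequality to $D$, gives

$$\mathbb E\max_h\big(\mu_{D'}(h)-\mu_D(h)\big)\ \ge\ \frac12\,\mathbb E\sup_h\sum_i\tau_iw_i\big(h(x_i')-\mathbb Eh(x_i)\big)\ \ge\ \mathcal R-\sqrt\nu.\tag{3}$$

For the last step, $\mathbb Eh(x_i)$ lies in $[-1,1]$ and is constant on each group. It therefore costs at most $\frac12(s_0^{-1/2}+s_1^{-1/2})\le\sqrt\nu$. Lemma 4 with $\phi=\mu$ now gives the bound on $M_B$.

For $W_B$, let $D^j$ take its first $j$ features from $D'$ and the rest from $D$, where $0\le j\le n$. Put

$$Y_{jk}=\max_h\big(\Delta_{D^j}(h)-\Delta_{D^k}(h)\big).$$

Let $h$ attain $U=\max_h(\mu_{D'}(h)-\mu_D(h))$. We claim that

$$\max_{j,k}Y_{jk}\ge U/2-\sqrt\nu.\tag{4}$$

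If $U\le0$, this follows from $Y_{00}=0$. If $U>0$ and $\mu_D(h),\mu_{D'}(h)$ do not have opposite signs, their absolute values differ by $U$. If they have opposite signs, one of them has absolute value at least $U/2$. The sequence $\mu_{D^j}(h)$ then changes sign in steps of size at most $\sqrt\nu$, so some term has absolute value at most $\sqrt\nu$. This proves (4).

Changing one pair $(x_i,x_i')$ changes each $Y_{jk}$ by at most $2|w_i|$. McDiarmid's inequality and a union bound give

$$\mathbb E\max_{j,k}Y_{jk}\le\max_{j,k}\mathbb EY_{jk}+C\sqrt{\nu\ln(n+1)}.$$

Since $B\ln(2en/B)\ge\ln(2en)$, the last term is at most $C\Lambda$. By (3) and (4), some deterministic pair $(j,k)$ has $\mathbb EY_{jk}\ge\mathcal R/2-C\Lambda$.

The dataset $D^k$ has the law of $D$, and $D^j$ is a decoy for it. Lemma 4 with $\phi=\Delta$ gives the bound on $W_B$. Finally, replace $\delta$ by $\delta/4$, which changes $\Lambda$ by at most a constant factor. ∎

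*Proof of Corollary 1.* Suppose first that $\mathcal R_{k,k}\to0$. Let $S$ contain $k=\lfloor B/2\rfloor$ random samples from each group, and let $\mu_S$ be the gap computed on $S$. If $h$ and $h'$ agree on $S$, then

$$\mu_D(h)-\mu_D(h')=\big(\mu_D(h)-\mu_S(h)\big)+\big(\mu_S(h')-\mu_D(h')\big).$$

Compare both $\mu_D$ and $\mu_S$ with the population gap, and symmetrize. The expected largest diameter is then at most $4\mathcal R_{k,k}+4\mathcal R_{n/2,n/2}$, which tends to zero.

Now suppose that $\mathcal R_{k,k}$ does not tend to zero. The sequence $k\mathcal R_{k,k}$ is subadditive, so by Fekete's lemma $\mathcal R_{k,k}$ converges to some $r>0$. Apply Theorem 4 with $B=\lfloor cn\rfloor$ and $\delta=1/n$. Then $\Lambda\to2\sqrt{c\ln(2e/c)}$. For small enough $c\le r/4$, this gives $W_B\ge r/4\ge c$ with high probability. ∎
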